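\documentclass[12pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\h}{\mathsf h}
\newcommand{\mi}{\mathsf i}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bG}{\mathbf G}
\newcommand{\bo}{\mathbf o}
\newcommand{\ba}{{\bar\alpha}}
\newcommand{\bb}{{\bar\beta}}
\newcommand{\cone}{\overline{\Gamma}{}^{*}}
\newcommand{\el}[1]{\langle #1\rangle}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Ext}{Ext}

\title{Entropic rigidity of diagrams of probability spaces}
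\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every finite diagram of probability spaces can be recognized in the tropical cone by finitely many entropies. Adjoin twelve fair bits to its initial space and list the joint entropies of all partitions of the result. Suppose that a tuple of finite random variables has these entropies, up to a scale factor $s$ and an error $o(s)$. Then the members of the tuple that correspond to the diagram are within asymptotic entropy distance $o(s)$ of $s$ copies of it. No product structure, symmetry or bound on the alphabets is assumed. It follows that the stabilized relative entropic sets of a finite diagram are projections of affine sections of entropic cones, and that they form a complete invariant of finite diagrams under asymptotic equivalence. The proof uses compactness and gives no rate.
\end{abstract}
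\maketitle

\section{Introduction}

Matveev and Portegies \cite{MP17,MP18,MP19} proposed to study information optimization problems through the large-scale geometry of diagrams of probability spaces. Two objects are central to their program. One is the entropic cone $\cone_N$, the closure of the set of entropy profiles of $N$-tuples of random variables. The other is the tropical cone, where a diagram is remembered up to recodings of sublinear cost. Entropy forgets much of a tropical diagram: already two pairs of random variables with the same three entropies can be at positive distance.

Optimization problems see more, because they involve auxiliary variables. Their stabilized values depend only on the tropical class of the diagram \cite{MP17}. This leaves two questions. Do these values determine the class? And can a problem about a prescribed distribution be posed in terms of entropies alone, so that it becomes a problem about the entropic cone?

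We answer both questions affirmatively, for all finite diagrams, by proving an inverse theorem. Let $\cX$ be a diagram with initial space $X$, and let $\mathbf h$ be the entropy profile of the tuple of all partitions of $X\times\F_2^{12}$. Any tuple $Y$ indexed by the same partitions gives a diagram $\cY$ of the same shape as $\cX$. Theorem~\ref{t:main} says that for every $\eta>0$ there is $\epsilon>0$, depending on $\cX$ but not on $Y$ or $s>0$, such that
\[
 \|\operatorname{ent}(Y)-s\,\mathbf h\|_\infty\le\epsilon s
 \quad\Longrightarrow\quad
 \kappa(\cY,s\cdot\cX)\le\eta s .
\]
Here $\kappa$ is the asymptotic entropy distance. Thus a fixed finite list of entropies forces a decomposition into arbitrarily many independent letters with a prescribed law. We obtain no explicit bound on $\epsilon$.

Partitions were used as auxiliary variables by Thakor, Chan and Grant \cite{TCG}. They showed that exact entropies of partitions determine a single copy of a distribution, subject to a bound on the alphabet, and derived outer bounds for networks with correlated sources. Mat\'u\v s \cite{Mat} recovered groups from exact entropy profiles. Errors proportional to the entropy are much harder to handle, since they exceed the entropy of any bounded number of letters. The inverse theorem of Gowers, Green, Manners and Tao \cite{GGMT} tolerates such errors, but there the ambient group is given. Without an ambient group, Gowers and Long \cite{GL} obtain a rough approximate group from partial associativity, and Yashfe \cite{Yas} extracts algebraic relations from limits of entropy profiles. We recover an exact finite structure with no ambient structure given.

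The proof gives one more result. The homogeneous diagrams in the Asymptotic Equipartition Property, like the tuples in the theorem of Chan and Yeung \cite{CY}, come from symmetric groups. Smaller groups have been tried in their place, see for instance \cite{MTH}. We show that no proper class of finite groups closed under subgroups and quotients generates all the entropic cones.

The idea of the proof is that a word of $n$ bits is a set of coordinates, and so splits every other word into two parts. Splittings can be described by entropies. We show that in any tuple with the right profile they behave like the events of a probability space, as long as only boundedly many are considered together. The main difficulty is to find the points of this space, which will be the letters.

We deal with that difficulty first, in an abstract setting, in Section~\ref{s:algebras}. Section~\ref{s:systems} contains the information inequalities for splittings, and Section~\ref{s:arrays} assembles splittings into a measure algebra. The inverse theorem is proved in Section~\ref{s:rigidity} and applied in Section~\ref{s:applications}.

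\section{Hyperfinite measure algebras}\label{s:algebras}

In this section we show that a finite structure which is almost a measure algebra is close to a finite measure algebra. Kitaev \cite{Kit} proved a theorem of this kind for $C^*$-algebras in operator norm, by alternately enlarging a subalgebra and reducing the error. We alternate the same two steps. In the distance given by a measure, however, every step may spoil a small set, and these losses accumulate. We therefore replace iteration by a fixed point argument.

\subsection{Conventions}
As is common for inverse theorems (see \cite{Hru}), we work in a countably saturated nonstandard extension, such as an ultrapower. We write $\st$ for the standard part and $a\approx b$ if $a-b$ is infinitesimal. Subsets of hyperfinite sets, maps between them and probability distributions on them are tacitly internal. In particular, $2^I$ is the algebra of internal subsets of $I$. Expectations of standard parts are taken with respect to Loeb measure. An internal function that is infinitesimal everywhere on a hyperfinite set is uniformly so.

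\subsection{Presentations and charts}
Let $(\cB,\mu)$ be a measure algebra, that is, the events of a probability space modulo null sets. Sum means symmetric difference and product means intersection. A \emph{hyperfinite presentation} of $\cB$ is a surjection $a\mapsto[a]$ from a hyperfinite set $\cA$ onto $\cB$ such that, for every standard Boolean term $\Phi$, the function
\[
 (a_1,\dots,a_r)\mapsto\mu\big(\Phi([a_1],\dots,[a_r])\big)
\]
is the standard part of an internal function $\cA^r\to{}^*[0,1]$. We fix these functions. A family of events indexed by a hyperfinite set is \emph{definable} if it lifts to an internal map into $\cA$. Boolean combinations of definable families are definable, as one sees by choosing an internally nearest element of $\cA$. Other choices below are made internally in the same way.

A \emph{chart} is a definable unital homomorphism $f\colon2^I\to\cB$ with $I$ hyperfinite. We call the elements of $I$ atoms. By the theorem of Kalton and Roberts \cite{KR}, a set function that vanishes at $\emptyset$ and is additive up to $\epsilon$ on disjoint pairs is within $45\epsilon$ of an additive one. Hence a chart has an internal probability measure $\nu^f$ on $I$ with
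\[
 \mu(f(A))\approx\nu^f(A)\qquad\text{for all }A\subset I .
\]
It is unique up to an infinitesimal error in $\ell^1$.

\subsection{Self-correction}
Let $(b_p)$ be a definable family and let $p$ be random. The function $c\mapsto\E\,\mu(b_pc)$ is a measure dominated by $\mu$. We denote its density by $\E_pb_p$. Linear inequalities between indicators pass to these averages. By Fubini's theorem, $\E_{p,q}(b_pc_q)=\E_pb_p\cdot\E_qc_q$ for independent $p$ and $q$. If none of the functions $u_s=\E_pb_{s,p}$ takes the value $\theta$, then the family $\{u_s>\theta\}$ is definable, since $\{u_s>\theta\}$ is the unique maximizer of $c\mapsto\int_c(u_s-\theta)\,d\mu$.

The next lemma adapts the majority argument for linearity testing \cite{BLR}.

\begin{lemma}\label{l:correct}
For every nonempty hyperfinite $I$ there is an internal set $\cF$ of maps $2^I\to\cA$ such that every member of $\cF$ lifts a chart and every chart on $I$ has a lift in $\cF$.
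\end{lemma}

\begin{proof}
For $f\colon2^I\to\cA$ let $\df(f)$ be the internal maximum of the measures of
\[
 f(A+B)+f(A)+f(B),\qquad f(AB)+f(A)f(B),\qquad 1+f(I).
\]
Put $\delta=\st\df(f)$. We claim that $f$ is uniformly within $C\delta$ of a chart, with $C$ absolute.

Let $R,R'$ be independent uniform subsets of $I$, and put
\[
 v_{A,R}=f(A+R)+f(R),\quad u_A=\E_Rv_{A,R},\quad
 d=\E_{R,R'}\big(f(R+R')+f(R)+f(R')\big).
\]
Comparing both $f(A+R)+f(R')$ and $f(R)+f(A+R')$ with $f(A+R+R')$ gives
\[
 2u_A(1-u_A)=\E_{R,R'}(v_{A,R}+v_{A,R'})\le2d .
\]
The event $b=\{d<1/100\}$ has measure $1-O(\delta)$, and on it every $u_A$ is within $1/50$ of $0$ or $1$. The family $f'(A)=b\cap\{u_A>1/2\}$ is definable and $O(\delta)$-close to $f$. It is additive, because $v_{A,R}+v_{B,A+R}=v_{A+B,R}$ and on $b$ each of the three terms differs from the corresponding value of $f'$ with average at most $1/50$.

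Now $\gamma(A,B)=f'(AB)+f'(A)f'(B)$ is additive in each argument and has measure $O(\delta)$. Writing $A=(A+R)+R$ and $B=(B+R')+R'$, we see that its indicator is at most $4\,\E_{R,R'}\gamma(R,R')$. So all the $\gamma(A,B)$ avoid one event $b'\subset f'(I)$ of measure $1-O(\delta)$. Restrict $f'$ to $b'$ and give the complement of $b'$ to any one atom. This proves the claim.

Hence for every standard $\epsilon>0$, each $f$ is within $C\df(f)+\epsilon$ of a map with defect at most $\epsilon$. By overspill this holds for some infinitesimal $\epsilon$. Take $\cF=\{f:\df(f)\le\epsilon\}$.
\end{proof}

\subsection{A selection rule}
This subsection is about ordinary probability. A law on the integers that is spread very thinly is nearly invariant under adding $1$. We need an operation on samples that has no such spurious fixed points. The construction is modelled on the Lipschitz maps without approximate fixed points of Lin and Sternfeld \cite{LS}.

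The integers act freely by translation on $\mathbb T=\mathbb R/\sqrt2\,\mathbb Z$. Each orbit is an ordered copy of $\mathbb Z$, and intervals, means and integer parts will be taken along one orbit. Let $\mathbb T_+$ be $\mathbb T$ without the negative integers. Put $x_+=0$ for a negative integer $x$, and $x_+=x$ otherwise.

Fix an integer $K\ge1$ and put $\ell=2K+6$. For a law $\pi$ on $\mathbb T_+$ let
\[
 w(x)=\max\{0,\pi[x-\ell,x+\ell]-\tfrac12\},\qquad
 s=\int w\,d\pi,\qquad m=\frac1s\int xw\,d\pi .
\]
The support of $w$ lies in an interval of length $2\ell$, so $m$ makes sense when $s>0$. Given $x_1,\dots,x_r$, let $\hat s,\hat m$ be these quantities for the empirical law, and set
\[
 \sel(x_1,\dots,x_r)=
 \begin{cases}
 \lfloor\hat m\rfloor&\text{if }\hat s\ge0.4,\\
 (\lfloor\hat m\rfloor-K-2)_+&\text{if }0.2\le\hat s<0.4,\\
 0&\text{if }\hat s<0.2 .
 \end{cases}
\]
The result is either $0$ or $(x_j-d)_+$ with $d\ge0$. The choice between these, and of $j$ and $d$, can be made knowing only which relations $x_j=x_k+d'$ with $|d'|\le2\ell$ hold.

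\begin{lemma}\label{l:select}
Let $r$ be sufficiently large in terms of $K$. Let $x_1,\dots,x_r$ be independent with law $\pi$, and let $\Delta\in\{-1,K\}$ be jointly distributed with them. If $(\sel(x_1,\dots,x_r)+\Delta)_+$ has law $\pi$, then $\mathbb P(\Delta=K)\le4/K$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $r\to\infty$, uniformly in $\pi$ and $\Delta$. Statements about samples hold with probability $1-o(1)$. The empirical masses of points converge uniformly, so $\hat s=s+o(1)$, and $\hat m=m+o(1)$ if $s>0.1$. Note also that $s=1/2-o(1)$ whenever an interval of length $\ell$ has mass $1-o(1)$.

If $s\le0.1$, the selected value is $0$. Then $\pi[0,K]=1-o(1)$, a contradiction.

If $0.1<s\le0.3$, the output lies in $[0,K]$, or lies in the orbit of $m$ and is at most $m-1$. The law $w\,d\pi/s$ has mean $m$, density at most $5$ with respect to $\pi$, and support of length at most $2\ell$. So it cannot give mass $1-o(1)$ to points at most $m-1$. Hence $m$ belongs to the orbit of $0$ and $m<K+1$. Again the selected value is $0$, a contradiction.

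Thus $s>0.3$, and the output lies in $[m-K-5,m+K+1]$. On this interval $w=1/2-o(1)$. So $m$ is, up to $o(1)$, the mean of the output conditioned on the interval. Also $\hat s\ge0.4$, so the output is at least $m-2+\Delta$. Therefore $\E\Delta\le2+o(1)$, which gives the bound.
\end{proof}

\subsection{Counters}
A \emph{counter} is a chart $f$ together with a function $c\colon I\to{}^*\mathbb N_0$. For two counters and a standard integer $d$, let $\{c=c'+d\}$ be the largest event disjoint from all the events
\[
 b_R=f(\{i:c(i)\in R\})+f'(\{i:c'(i)+d\in R\}),
\]
where $R$ runs over the subsets of a sufficiently long hyperfinite interval.

This event is definable in the two counters. Indeed, let $u=\E_Rb_R$ for uniform $R$. Since $b_{R+R'}=b_R+b_{R'}$, we have $u=2u(1-u)$, and the indicator of every $b_R$ is at most $2u$. So $u$ takes the values $0$ and $1/2$, and our event is $\{u<1/4\}$.

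The relations $c=c'+d$ are symmetric and transitive in the obvious sense. For $d\ne0$ the event $\{c=c+d\}$ is empty: take $R$ alternating along progressions of difference $d$. Comparison with the constant counter $0$ gives $\{c=0+d\}=f(c^{-1}(d))$.

\begin{theorem}\label{t:chart}
A measure algebra with a hyperfinite presentation has a surjective chart.
\end{theorem}

\begin{proof}
Fix an infinite $M\ge|\cA|$. In any chart, the atoms of mass at most $2/M$ have infinitesimal total mass $a$. Indeed, by Hoeffding's inequality two uniform sets of such atoms differ by mass less than $a/4$ with probability at most $\exp(-a^2M/16)$, whereas their lifts coincide with probability at least $1/|\cA|$. Merging these atoms, we may index any chart by $[M]$ without changing its image. Let $\cF$ be given by Lemma~\ref{l:correct} for $[M]$.

It suffices to find a chart with $\eta$-dense image for each standard $\eta>0$, since the best member of $\cF$ is then surjective. Suppose instead that for every chart some event is at distance at least $\eta$ from its image. Choose $K>4/\eta$, put $\lambda=2^{1/(K+1)}$, and take $r$ from Lemma~\ref{l:select}.

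A \emph{state} is a counter $(f,c)$ with $f\in\cF$, $c\le M$ and
\begin{equation}\label{e:valid}
 \nu^f(i)\le\lambda^{-c(i)}\qquad\text{for all }i\in[M].
\end{equation}
The states form a hyperfinite set. From $r$ states $(f_j,c_j)$ we make a new one in three steps.

\emph{Selection.} The events $\{c_j=c_k+d\}$ with $|d|\le2\ell$ generate a finite partition. On each of its cells the selection rule prescribes $(c_j-d)_+$ for some $j$ and $d$, or prescribes $0$, in which case we put $j=1$. Use the chart $f_j$ with this counter on the cell. The result is a counter whose atoms are pairs of a cell and an element of $[M]$.

\emph{Refinement.} Split every atom in two by an event farthest from the image of this chart. The lighter parts have total mass at least $\eta$, up to an infinitesimal. Put $\Delta=K$ on the lighter part of each atom and $\Delta=-1$ on the other, and replace $c$ by $(c+\Delta)_+$.

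\emph{Normalization.} Merge the atoms of mass at most $2/M$ into one with counter $0$, reindex by $[M]$, and choose a lift in $\cF$. Set the counter to $0$ wherever it exceeds $M$ or violates \eqref{e:valid}.

The last step changes the counter only on infinitesimal mass. For after refinement, the atoms with positive counter satisfy $\nu(i)\le\lambda^{-c(i)-1}$ up to errors with infinitesimal sum, and $\lambda>1$ is standard.

The whole operation is internal. By Brouwer's theorem there is an internal law $\rho$ on states such that $r$ independent inputs of law $\rho$ give an output of law $\rho$.

Run a sequence of independent trials of this operation. Consider all comparison events between their inputs, their outputs and the counter $0$, together with the events $\{\Delta=K\}$. Average the joint laws of these events over the trials. By Kolmogorov's theorem we obtain an ordinary random pattern, in which the counters fall into classes with specified integer differences inside each class. Realize the pattern in $\mathbb T_+$: the class of $0$ takes its actual values, and every other class gets an independent uniform offset.

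The trials form an exchangeable sequence, so by de Finetti's theorem they are conditionally independent and identically distributed. All the inputs together are exchangeable too. Hence the inputs of a trial are conditionally independent with a common law $\pi$, their limiting empirical law. The inputs of the odd trials together with the outputs of the even trials are also exchangeable, by the choice of $\rho$. So the output has conditional law $\pi$ as well. The output is $(\sel+\Delta)_+$ by construction, and Lemma~\ref{l:select} gives $\eta\le\mathbb P(\Delta=K)\le4/K$, a contradiction.
\end{proof}

\section{Splittings}\label{s:systems}

From now on $n$ is an infinite integer, $o(n)$ is an infinitesimal multiple of $n$, and logarithms are binary. Random variables are internal and have hyperfinite ranges. We put
\[
 \h(A|B)=\st\tfrac1nH(A|B),\qquad \mi(A:B|C)=\st\tfrac1nI(A:B|C).
\]
We write $A\preceq B$ if $\h(A|B)=0$, and $A\equiv B$ if also $B\preceq A$. Independence of these variables, written $\perp$, is meant in the sense of $\mi$. A \emph{copy over $B$} of some variables has the same joint law with $B$ and is exactly conditionally independent, given $B$, of all variables already present. Everything in this section may be read conditionally on a further variable.

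\subsection{Systems and quotients}
Let $\Omega=\F_2^k$ be a cube with the uniform measure. We identify functions on $\Omega$ with the partitions they define, and write $\Omega$ also for the finest partition. A \emph{system} of \emph{weight} $|Y|$ is a family $(Y_F)$, indexed by the partitions of $\Omega$, such that
\[
 Y_{F\vee F'}\equiv(Y_F,Y_{F'}),
\]
and $\h(Y_F)=|Y|\log m$ whenever $F$ consists of $m$ equal blocks. A \emph{quotient} of $Y$ is a family $Q_F\preceq Y_F$ with $Q_{F\vee F'}\equiv(Q_F,Q_{F'})$. The termwise join $P\vee Q$ of two quotients is a quotient.

A quotient is itself a system. Indeed, $\h(Q_F)$ is additive on independent equipartitions. Moreover, two equipartitions with equally many blocks have a common independent complement, by K\H onig's edge colouring theorem. Splitting $Q_\Omega$ along an equipartition and its complement also shows that, given $Q_\Omega$, the family $Y$ is a system of weight $|Y|-|Q|$.

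\subsection{A pair without common information}
Write a point of $\F_2^5$ as $(\alpha,\beta,u)$ with $\alpha,\beta\in\F_2^2$, and put
\[
 v=u+\langle\alpha,\beta\rangle,\qquad \ba=(\alpha,u),\qquad\bb=(\beta,v).
\]
Then $\beta$ is an independent complement of $\ba$, and $\alpha$ is one of $\bb$. The following inequality is of the kind studied in \cite{MMRV}. Its proof uses the identity behind the magic square \cite{Mer}.

\begin{lemma}\label{l:common}
For a system $Y$ on $\Omega=\F_2^5$ and any variable $V$,
\[
 \mi(V:Y_\Omega)\le4\,\mi(V:Y_\Omega|Y_\ba)+4\,\mi(V:Y_\Omega|Y_\bb).
\]
\end{lemma}

\begin{proof}
Consider the permutations
\[
 x_a\colon(\alpha,\beta,u)\mapsto(\alpha+a,\beta,u+\langle a,\beta\rangle),\qquad
 y_b\colon\beta\mapsto\beta+b,\qquad z\colon u\mapsto u+1 .
\]
They satisfy $x_ay_b=z^{\langle a,b\rangle}y_bx_a$ and generate a group of order $32$ acting simply transitively. The orbits of $\{y_b\}$ form the partition $\ba$, and those of $\{x_a\}$ form $\bb$.

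For a subgroup $A$, let $\phi(A)=\mi(V:Y_\Omega|Y_A)$, where $Y_A$ belongs to the orbit partition. This is increasing in $A$ and equals $|Y|\log|A|-\h(Y_\Omega|Y_A,V)$. If $AB$ is a subgroup, submodularity gives
\[
 \phi(AB)+\phi(A\cap B)\le\phi(A)+\phi(B).
\]
Put $s=\phi(\{x_a\})+\phi(\{y_b\})$, and number the nonzero vectors as $1=(1,0)$, $2=(0,1)$, $3=(1,1)$. Each of $x_1y_2$, $x_2y_1$, $x_3y_3$ is a product of commuting factors, so generates a subgroup with $\phi\le s$. These three elements commute and their product is $z$. Thus $\phi(\langle z\rangle)\le3s$. The whole group is $\{x_a\}\langle z\rangle\{y_b\}$, so its value is at most $4s$.
\end{proof}

\subsection{Splittings commute}
A \emph{splitting} of a system $Y$ of weight $1$ is a pair of quotients $P,P^\perp$, its \emph{parts}, with $P\vee P^\perp\equiv Y$ and $|P|+|P^\perp|=1$. Two decompositions of a vector space can be in general position. The next lemma rules this out for splittings. It was suggested by the fact that a polymatroid having a tensor product with $U_{2,3}$ satisfies Ingleton's inequality \cite{BGILPS}.

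\begin{lemma}\label{l:commute}
On a cube of dimension at least $5$, a splitting $(P,P^\perp)$ and a quotient $Q$ satisfy
\[
 |Q\vee P|+|Q\vee P^\perp|=1+|Q| .
\]
\end{lemma}

\begin{proof}
Restrict to $\Omega=\F_2^5$. For any quotients $A,B$ we have
\begin{equation}\label{e:mixed}
 \mi(A_\bb:B_\ba)=|A|+|B|-|A\vee B| .
\end{equation}
Indeed, $B_\alpha\preceq(A_\bb,B_\ba)\preceq(B_\alpha,Y_\bb)$ and $Y_\alpha\perp Y_\bb$. Hence
\[
 \h(A_\alpha|A_\bb,B_\ba)=\h(A_\alpha|B_\alpha)=2|A\vee B|-2|B|.
\]
Subtracting this from $\h(A_\Omega,B_\ba)=3|A\vee B|+2|A|$ gives $\h(A_\bb,B_\ba)$, and \eqref{e:mixed} follows.

Copy everything over all the $P_F$, together with $Y_F,P^\perp_F,Q_F$ for $F$ coarser than $\ba$. Mark the copy by a tilde. The base is equivalent to $(Y_\ba,P_\beta)$, so
\[
 Y_\ba,\quad P_\beta,\quad P^\perp_\beta,\quad\tilde P^\perp_\beta
\]
are independent. Put $V=\tilde P^\perp_\bb$. Then $Y_\beta\perp(Y_\ba,V)$. Therefore $\mi(V:P_\Omega|P_\ba,Q_\Omega)=0$, and by \eqref{e:mixed}
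\begin{align*}
 \mi(V:P_\Omega|Q_\Omega)&=\mi(P^\perp_\bb:P_\ba,Q_\ba)-\mi(P^\perp_\bb:Q_\ba)\\
 &=|Q\vee P|+|Q\vee P^\perp|-1-|Q| .
\end{align*}
Next, $Y_\alpha\perp(\tilde Y_\bb,P^\perp_\beta)$. We also have $Q_\ba\preceq(Q_\alpha,\tilde Y_\bb)$ and $Q_\beta\preceq(P_\beta,P^\perp_\beta)$, so that
\[
 Q_\alpha\preceq(P_\bb,Q_\Omega)\preceq(V,P_\bb,Q_\Omega)\preceq(Q_\alpha,\tilde Y_\bb,P^\perp_\beta).
\]
Thus $P_\alpha$ has the same conditional entropy given any of these four variables. Since $P_\Omega\equiv(P_\alpha,P_\bb)$, we get $\mi(V:P_\Omega|P_\bb,Q_\Omega)=0$. Now apply Lemma~\ref{l:common} to $P$, which is a system given $Q_\Omega$.
\end{proof}

For splittings $(P^0_k,P^1_k)$, $k=1,\dots,r$, define
\begin{equation}\label{e:type}
 \mu(\sigma)=1-\Big|\bigvee\nolimits_kP_k^{1-\sigma_k}\Big|,\qquad\sigma\in\{0,1\}^r .
\end{equation}
By Lemma~\ref{l:commute} this is a probability distribution, whose marginals are given by the same formula. We call it the \emph{type} of the splittings. The part $P_k^j$ belongs to the event $\{\sigma_k=j\}$, and the weight of a join of parts is the measure of the union of their events. The type can be computed from any single bit of the cube.

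\subsection{Models}
A \emph{model} of a finite probability space is a family $(Y_F)$, indexed by its partitions, with
\[
 \h(Y_{F_1},\dots,Y_{F_r})=H(F_1\vee\dots\vee F_r).
\]
Consider a model of $\Theta\times C$, where $C$ is a cube of dimension at least $5$. For $S\subset\Theta$ and a partition $F$ of $C$, let $F|S$ be the partition with blocks $S^c\times C$ and $S\times B$, $B\in F$. Suppose that $W\perp Y_C$ and $Y_{1_S}\preceq W$. Given $W$, the families $(Y_{F|S})_F$ and $(Y_{F|S^c})_F$ form a splitting of the system on $C$. Enlarging $W$ does not change types, as long as $W\perp Y_C$. In particular, the type of several events of one model is their joint law in $\Theta$.

\begin{lemma}\label{l:separate}
\textup{(a)} Let $Y,Y'$ be models of $\F_2^5$ with $Y_\ba=Y'_\ba$ and a common quotient $Q$. Suppose that $Y_\ba\perp(Y_\beta,Y'_\beta)$, and that $Y_\beta\perp Y'_\beta$ given $Q_\beta$. Then
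\[
 1-|Q|\le4\,\h(Y'_v|Y_v,Y_\beta,Y'_\beta).
\]
\textup{(b)} Let $Y,Y'$ be models of $C\times\F_2^2$ that coincide on the cube $C$, where $\dim C\ge5$. Let $\ba$ be three bits of $C$ and $\beta$ the second factor. If $Y_C\perp(Y_\beta,Y'_\beta)$, then
\[
 \h(Y'_v|Y_v,Y_\beta,Y'_\beta)\le\mu(\beta\ne\beta'),
\]
where $\mu$ is the type of the splittings defined by the two models.
\end{lemma}

\begin{proof}
(a) Condition on $Q_\Omega$. Then $Y$ and $Y'$ are systems of weight $1-|Q|$, and $Y_\ba,Y_\beta,Y'_\beta$ are independent. Apply Lemma~\ref{l:common} with $V=Y'_\bb$. The left side is at least $\mi(Y'_\bb:Y'_\ba)=1-|Q|$. The first mutual information on the right vanishes, and the second is at most $\h(Y'_v|Y_\bb,Y'_\beta)$.

(b) Let $v_b=u+\langle\alpha,b\rangle$. Given $(Y_\beta,Y'_\beta)$, the variable $Y_v$ is equivalent to the tuple of the four parts $Y_{v_b|\{\beta=b\}}$, and likewise for $Y'$. The $b$-th part of $Y'_v$ has entropy $\mu(\beta'=b,\ \beta\ne b)$ given the $b$-th part of $Y_v$. Sum over $b$.
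\end{proof}

\section{The measure algebra of a homogeneous array}\label{s:arrays}

\subsection{Arrays}
Fix a standard finite probability space $X$ with full support. Put $\Theta=X\times\F_2^5$, and let $t=(t_1,t_2)$ be the first two of the added bits. For infinite $L$ consider the product of $\Theta$ with $L$ cubes $C_l=\F_2^5$ and $L$ cubes $D_j=\F_2^2$. Its factors $\Theta\times C_l\times D_j$ are called \emph{windows}. Each window is a copy of $X\times\F_2^{12}$.

An \emph{array} is a family $(Y_F)$, indexed by the partitions that are measurable with respect to some window, with the following properties.
\begin{enumerate}
\item Inside each window, $H(Y_{F_1},\dots,Y_{F_r})=nH(F_1\vee\dots\vee F_r)+o(n/L^2)$.
\item The joint entropy of $Y_\Theta$, all $Y_{C_l}$ and all $Y_{D_j}$ is $n(H(\Theta)+7L)+o(n)$.
\item A hyperfinite group $G$ acts on the range of each $Y_F$, preserving the joint law and transitively on its support.
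\end{enumerate}
Let $Z$ be the tuple of the variables that do not involve $\Theta$. For a partition $F$ of $\Theta$, let $e_F$ be the tuple of those that involve $\Theta$ only through $F$. By (1) and (2),
\[
 Y_\Theta\perp Z,\qquad e_F\equiv(Y_F,Z).
\]
Fix a value $z$ of $Z$, and let $E$ be the set of points of the support lying over $z$. The stabilizer $G_z$ is transitive on $E$, and $\log|E|=O(n)$.

\subsection{Types}
A \emph{coupling} is a random tuple $(e_1,\dots,e_r)$, with $r$ standard, of points that have the law of the array and the same $Z$. Put $W=(Y_\Theta(e_k))_k$.

If $\h(U)$ is finite, then (1) and (2) give $\sum_lI(U:Y_{C_l})\le H(U)+o(n)$. So $U\perp Y_{C_l}$ for all $l$ outside an internal set of infinitesimal density, and similarly for the $D_j$. Choose $l$ with $Y_{C_l}\perp W$. Each $e_k$ and each $S\subset\Theta$ then define a splitting on $C_l$ given $W$.

The type of these splittings does not depend on $l$. Indeed, given two choices $l,l'$, take $j$ with $Y_{D_j}\perp(W,Y_{C_l},Y_{C_{l'}})$. The splittings extend to $C_l\times D_j$ and to $C_{l'}\times D_j$, so both types can be computed from a bit of $D_j$. We call the result the type of the coupling. The type of a fixed tuple $\mathbf e\in E^r$ is that of the coupling $g\mathbf e$, where $g$ is uniform in $G$.

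\begin{lemma}\label{l:affine}
The type of $\mathbf e\in E^r$ is the standard part of an internal function. If $\mathbf e$ is random, then the type of the coupling $g\mathbf e$ is the expectation of the type of $\mathbf e$.
\end{lemma}

\begin{proof}
Let $a_l$ be a bit of $C_l$ and let $Q$ be the join in \eqref{e:type}. Then $\mu(\sigma)$ is the standard part of
\[
 \frac1{nL}\sum_lH(Y_{a_l}|W,Q_{a_l}).
\]
This is an internal, concave function of the law of the coupling. So for each $\sigma$ the value for a mixture is at least the mean value. Both sum to $1$ over $\sigma$, hence they are equal.
\end{proof}

The types are consistent under passing to subtuples. By Kolmogorov's theorem they are the joint laws of a family of $\Theta$-valued random elements $\el e$, $e\in E$, on an ordinary probability space. Each $\el e$ has the law of $\Theta$. Let $(\cB,\mu)$ be the measure algebra they generate. For $\bo\in E^r$, $\sigma\in\Theta^r$ and $e,e'\in E$ put
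\[
 \sigma(\bo)=\{\el{o_k}=\sigma_k\text{ for all }k\},\qquad
 \partial(e,e')=\{t\el e\ne t\el{e'}\}.
\]
We call the events $\sigma(\bo)$ the \emph{cells} of $\bo$.

\subsection{Resampling}
To present $\cB$ we must represent long Boolean combinations by short ones. We do this by resampling $t$ on one cell at a time.

\begin{lemma}\label{l:resample}
Let $e$ be uniform in $E$, and let $\bo\in E^r$ be jointly distributed with it, with $\h(\bo)=0$. Fix $\sigma\in\Theta^r$ and put $m=\E\,\mu(\sigma(\bo))$. There is a random $e'\in E$ with
\[
 \E\,\mu\big(\partial(e,e')\setminus\sigma(\bo)\big)=0,\qquad
 \E\,\mu(\partial(e,e'))\ge m/4,\qquad
 \mi(e:e'|\bo)\le2(1-m).
\]
If $\bo$ is constant, then $e'$ is uniform.
\end{lemma}

\begin{proof}
Translate $(\bo,e)$ by a uniform $g$, keeping the notation, and write $Y$ for the variables of $e$. Given $Z$, the translated $e$ is exactly independent of $g$. Hence $\mi(e:\bo|Z)=0$, and so $Y_\Theta\perp\bo$.

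We will construct $e'$ by copying, so its conditional law given $(\bo,e)$ will be equivariant. Applying this kernel to the untranslated variables amounts to conditioning on $g$. That does not increase $\mi(e:e'|\bo)$, because $e'$ is independent of $g$ given $(\bo,e)$. By Lemma~\ref{l:affine} it therefore suffices to prove the three assertions for the coupling $(\bo,e,e')$ and its type. The last sentence of the lemma will follow because $(\bo,e')$ has the law of $(\bo,e)$ in this coupling.

\emph{Construction.} Let $W=(Y_\Theta(o_k))_k$, and choose a window $\Theta\times C\times D$ with $(Y_C,Y_D)\perp W$. Let $P^k$ be the part of the system on $C\times D$ that belongs to the event $\{\el{o_k}\ne\sigma_k\}$. Then $Q=\bigvee_kP^k$ has weight $1-m$ given $W$.

Copy everything over those variables of $e,o_1,\dots,o_r$ that are indexed by partitions of $\Theta\times C$. Mark this copy by a tilde. The base is equivalent to $(Y_\Theta,Y_C,W)$, which is independent of $Y_D$. Hence $\bo$, $Y_\Theta$ and $\tilde Y_D$ are independent.

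Let $x$ be the coordinate on $D$ and put $y=t+x$. Let $V$ consist of all the $\tilde P^k_F$, together with the $\tilde Y_F$ for which $F$ is a function of $(y,C)$. Copy everything over $(\bo,V)$, and mark this second copy by a prime. This defines $e'$.

\emph{Independence.} Put $U=(Y_\Theta,\tilde Y_D)$ and $V_0=(\tilde Y_y,\tilde Q_D)$. Then $V\equiv V_0$ given $\bo$, while $V_0\preceq(U,W)$ and $U\perp\bo$. Since $Y_\Theta\perp\tilde Y_y$,
\[
 \mi(e:e'|\bo)\le\mi(Y_\Theta:V_0|\bo)\le\h(\tilde Q_D|W)=2(1-m).
\]
Moreover $U\perp\bo$ given $(W,V_0)$, and so $U'\perp(U,\bo)$ given $(W,V_0)$. Using $\tilde Y_y\perp(W,\tilde Y_D)$ for the second relation, we conclude that
\begin{equation}\label{e:indep}
 Y_C\perp(W,U,U'),\qquad \tilde Y_D\perp\tilde Y'_D\ \text{ given }(W,\tilde Q_D).
\end{equation}

\emph{The type.} By \eqref{e:indep}, the splittings of $C$ defined by $\bo,t,t',\tilde x,\tilde x'$ and $y$ have a joint type. Those defined by $y$ are the same in both copies. So in this type $t+\tilde x=y=t'+\tilde x'$, and $\partial(e,e')=\{\tilde x\ne\tilde x'\}$.

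Let $a$ be a bit of $C$, let $B=\{x=b\}$ for some $b\in\F_2^2$, and let $P=\tilde P^k$. As $P$ is a quotient of both $\tilde Y$ and $\tilde Y'$ given $W$,
\[
 P_a\preceq(P_{a|B},P_{a|B^c})\preceq(\tilde Y'_{a|B},\tilde Y_{a|B^c})\qquad\text{given }W.
\]
This says that $\{\el{o_k}\ne\sigma_k\}$ is contained in $\{\tilde x'=b\}\cup\{\tilde x\ne b\}$. Hence $\tilde x=\tilde x'$ outside the cell.

Finally, by \eqref{e:indep}, both parts of Lemma~\ref{l:separate} apply to $\tilde Y,\tilde Y'$ given $W$, with $\beta=x$ and the quotient $\tilde Q$. They give $m\le4\mu(\tilde x\ne\tilde x')$.
\end{proof}

\begin{corollary}\label{c:present}
Every $b\in\cB$ contains an event $\partial(e,e')$ of measure at least $\mu(b)/4$. The algebra $\cB$ has a hyperfinite presentation in which the events $\{\el e=\theta\}$ form a definable family.
\end{corollary}

\begin{proof}
Suppose that $b$ is a union of cells of a fixed tuple. Start from a uniform $e$ and apply Lemma~\ref{l:resample} to these cells one after another, ending at $e'$. The changes occur on disjoint events. So $\partial(e,e')\subset b$ almost surely, and its expected measure is at least $\mu(b)/4$. Such unions are dense in $\cB$, and countable saturation gives the first assertion.

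Applying it repeatedly, we write any $b$ as
\begin{equation}\label{e:series}
 b=\bigcup_{k\ge0}\partial(e_k,e'_k),\qquad\mu(\partial(e_k,e'_k))\le(3/4)^k .
\end{equation}
Let $\cA$ consist of the internal sequences of pairs of some fixed infinite length. A sequence represents the union of $\partial(e_k,e'_k)$ over those standard $k$ for which the internal measure of this event is at most $2(3/4)^k$. By saturation this map is onto. Adjoin $E\times\Theta$ to represent the events $\{\el e=\theta\}$. The measure of a Boolean term is a uniform limit of standard parts of internal functions, so by saturation it is one itself.
\end{proof}

\section{Rigidity}\label{s:rigidity}

\subsection{Coordinates}
By Theorem~\ref{t:chart} there is a surjective chart $2^I\to\cB$, with measure $\nu$. We use it to regard events as subsets of $I$. The elements $\el e$ are then represented by an internal map $\xi\colon E\to\Theta^I$.

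Let $e$ be uniform in $E$, and write $\xi=\xi(e)$ and $Y=Y(e)$. Since $Y_\Theta\perp Z$ in the array, $Y$ is a model of $\Theta$. For $A\subset I$ and a partition $F$ of $\Theta$, let $\xi_F^A$ be the word $(F(\xi_i))_{i\in A}$. We omit $A$ when it is all of $I$.

\begin{proposition}\label{p:coordinates}
One may take $I=[n]$ with the uniform measure. Then $\xi$ can be coupled with $\Theta^n$ so that they differ in $o(n)$ letters on average, and $\xi_F\equiv Y_F$ for every partition $F$ of $\Theta$.
\end{proposition}

\begin{proof}
Put $I_q=\{i:\nu(i)\ge1/(qn)\}$ and $\eta_q=\st\nu(I\setminus I_q)$.

\emph{Step 1: $\eta_q\to0$ as $q\to\infty$ through standard values.} Otherwise $\Lambda=I\setminus I_q$ has non-infinitesimal mass for some infinite $q$. There are $2^{O(n)}$ pairs $(e,e')$. By Hoeffding's inequality, some $A\subset\Lambda$ satisfies $\nu(A\cap B)\approx\nu(\Lambda\cap B)/2$ for $B=I$ and for all $B=\partial(e,e')$. Then $A$ has positive measure, but every $\partial(e,e')$ contained in it is null. This contradicts Corollary~\ref{c:present}.

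From now on $q$ is standard. We have $|I_q|\le qn$, and a subset of $I_q$ of infinitesimal mass has $o(n)$ elements. So altering a word on $I_q$ in a set of infinitesimal expected mass does not change its class under $\equiv$.

\emph{Step 2: $\xi_F^{I_q}\preceq Y_F$.} Two points with the same $e_F$ define literally the same splittings for events measurable with respect to $F$. Thus $\xi_F$ is a function of $e_F$, up to an alteration of infinitesimal mass. On $E$ we have $e_F\equiv Y_F$.

\emph{Step 3: $\h(Y_\Theta|\xi^{I_q})\to0$ and $\h(\xi_t^{I_q})\to2$.} Fix $S\subset X$. Let $\beta=(t_1+1_S,t_2)$, and let $\ba$ be the last three bits of $\Theta$. On the cube formed by these five bits, $Q_F=\xi_F^{I_q}$ is a quotient of $Y$ by Step 2.

Let $e'$ be a copy of $e$ over $e_\ba$ and all the $Q_F$. The base is equivalent to $(Y_\ba,Q_\beta)$, so $Y'_\beta\perp e$ given $Q_\beta$. Lemma~\ref{l:separate}(a) gives
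\[
 1-|Q|\le4\,\h(Y'_v|Y_v,Y_\beta,Y'_\beta).
\]
Translating $(e,e')$ by a uniform $g$ can only increase the right side. After translation $Y_\ba\perp(Z,Y_\beta,Y'_\beta)$, since $\h(Y_\ba|g,Y_\beta,Y'_\beta)=3$. Choose $l$ with $Y_{C_l}\perp(Y_\Theta,Y'_\Theta)$, and apply Lemma~\ref{l:separate}(b) to the cube formed by $C_l$ and $\ba$. Its type can be computed on $C_l$. So by Lemma~\ref{l:affine} the conditional entropy is at most $\E\,\mu(\beta\el e\ne\beta\el{e'})$, which is at most $\eta_q$ because $Q_\beta$ is shared.

Thus $|Q|\ge1-4\eta_q$. As $S$ varies, these cubes generate $\Theta$, and the claim follows.

\emph{Step 4: for a random set $A\subset I_q$ with $\h(A)=0$,}
\begin{equation}\label{e:additive}
 \h(\xi_t^A)\approx2\,\E\,\nu(A).
\end{equation}
For random $A\subset I$ with $\h(A)=0$, put $\phi(A)=\lim_q\h(\xi_t^{A\cap I_q})$. This function is submodular, and $\phi(I)=2$. Suppose $\h(\bo)=0$. The point $e'$ of Lemma~\ref{l:resample} determines $\xi_t$ outside $\sigma(\bo)$ up to infinitesimal expected mass, so
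\[
 \phi(I\setminus\sigma(\bo))\le\mi(e:e'|\bo)\le2-2\,\E\,\mu(\sigma(\bo)).
\]
Remove cells one at a time and use submodularity. This gives $\phi(A)\le2\st\E\,\nu(A)$ for any fixed union $A$ of cells of $\bo$.

By \eqref{e:series}, a general $A$ is approximated within any standard error by a fixed union of cells of a tuple $\bo$ that is a function of $A$. For each $q$, the entropy $\h(\xi_t^{A\cap I_q})$ is continuous under such approximation. So the upper bound holds for all $A$. Applying it to $A$ and to $I\setminus A$ gives \eqref{e:additive}.

\emph{Step 5: $\nu(J)\approx|J|/n$ for every nonempty $J\subset I_q$.} Let $\tau$ run over the bits $t_1,t_2,t_1+t_2$. For fixed $A\subset J$ the words $\xi^A_F$ form a quotient on the five added bits. So \eqref{e:additive} gives
\[
 |H(\xi_\tau^A)-n\nu(A)|\le\epsilon n
\]
with one infinitesimal $\epsilon>0$. In particular $n\nu(J)\le|J|+o(n)$.

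For the converse we condition on a few random letters, as in \cite{RT}. Let $R$ be the set obtained from $k=\lceil\sqrt\epsilon\,n\rceil$ independent uniform samples of $J$, and put $T=(R,\xi_t^R)$. Then $\h(T)=0$. Since $H(\xi_\tau^R|R)$ is concave in $k$,
\begin{equation}\label{e:pin}
 \sum_{i\in J}H(\xi^i_\tau|T)\le\frac{|J|}k\,H(\xi_\tau^R|R)\le n\nu(J)+o(n).
\end{equation}
On the other hand, $\sum_iH(\xi_t^i|T)\ge2n\nu(J)-o(n)$ by \eqref{e:additive}. Hence
\[
 \sum_{i\in J}I(\xi_\tau^i:\xi_{\tau'}^i|T)=o(n)\qquad\text{for }\tau\ne\tau'.
\]
If the three nonzero linear forms on $\F_2^2$ are pairwise independent under some law, then each nontrivial Fourier coefficient is the product of the other two. Such a law is uniform or a point mass. Thus, apart from $o(n)$ letters on average, the law of $\xi_t^i$ given the value of $T$ is infinitesimally close to one of these.

Let $A=A(T)$ be the set of $i\in J$ where this law has entropy less than $1$. Then $\h(\xi_t^A)=0$. By \eqref{e:additive}, $A$ has infinitesimal expected mass, so $\E|A|=o(n)$. The left side of \eqref{e:pin} is therefore $|J|-o(n)$, as required.

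\emph{Conclusion.} Step 5 for $J=I_q\setminus I_2$ shows that this set has infinitesimal mass. So $\nu(I_2)\approx1$ by Step 1. By Step 5 again, $|I_2|=n+o(n)$ and $\nu$ is infinitesimally close to the uniform measure on $I_2$. We may therefore replace $I$ by $[n]$.

Now $\h(\xi)=H(\Theta)$ by Steps 2 and 3, and the empirical law of every $\xi(e)$ is infinitesimally close to the law of $\Theta$. So $\xi$ has relative entropy $o(n)$ with respect to $\Theta^n$. By Marton's inequality \cite{Mar86}, relative entropy $D$ with respect to a product law gives a coupling with $O(\sqrt{nD})$ differing letters on average. This is the required coupling. It gives $\h(\xi_F)=H(F)=\h(Y_F)$, and Step 2 finishes the proof.
\end{proof}

\subsection{The inverse theorem}
We return to ordinary finite probability spaces and recall the notation of \cite{MP19}. A $\bG$-diagram $\cX=\{X_i\}$, for an indexing category $\bG$, has an initial space $X$, and each $X_i$ is a partition of $X$. The intrinsic and asymptotic entropy distances are
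\[
 \mathbf k(\cY,\cX)=\inf\sum_{i\in\bG}\big(H(Y_i|X_i)+H(X_i|Y_i)\big),\qquad
 \kappa(\cY,s\cdot\cX)=\lim_{N\to\infty}\frac1N\mathbf k\big(\cY^N,\cX^{\lfloor Ns\rfloor}\big),
\]
where the infimum is over couplings of the initial spaces.

Let $\cP$ be the set of partitions of $X\times\F_2^{12}$, and let $\mathbf h$ be their entropy profile. A tuple $Y=(Y_F)_{F\in\cP}$ defines a $\bG$-diagram $\cY$. Its $i$-th space is the joint of the $Y_{X_j}$ over all arrows $i\to j$, including the identity, and its maps are the projections.

\begin{theorem}\label{t:main}
For every finite diagram $\cX$ and every $\eta>0$ there is $\epsilon>0$ with the following property. If $s>0$ is real, and $Y=(Y_F)_{F\in\cP}$ is a tuple of finite random variables whose entropy profile is within $\epsilon s$ of $s\,\mathbf h$ in each coordinate, then
\[
 \kappa(\cY,s\cdot\cX)\le\eta s .
\]
\end{theorem}

\begin{proof}
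Otherwise, for some standard $\eta$, there is an internal counterexample with infinitesimal $\epsilon$. Choose an infinite $L$ with $L^2\epsilon\approx0$, and write $X\times\F_2^{12}=\Theta\times C\times D$.

Take $L$ copies of $Y$ over the variables indexed by partitions of $\Theta\times D$. This produces $C_1,\dots,C_L$. Then take $L$ copies of the result over the variables indexed by partitions of any of the spaces $\Theta\times C_l$. This produces $D_1,\dots,D_L$. Every window has the law of $Y$.

In the first step each $Y_{C_l}$ has entropy at least $5s-O(\epsilon s)$ given the base. The base of the second step has entropy at most $s(H(\Theta)+5L)+O(L\epsilon s)$. It follows that each $Y_{D_j}$ has entropy at least $2s-O(L\epsilon s)$ given that base. So the joint entropy of $Y_\Theta$, the $Y_{C_l}$ and the $Y_{D_j}$ is $s(H(\Theta)+7L)+O(L^2\epsilon s)$.

By the Asymptotic Equipartition Property \cite{MP18,MP19}, the $N$-th power of a diagram is at intrinsic distance sublinear in $N$ from a homogeneous diagram. Apply this to the tuple just constructed, with $N$ sufficiently large and $n=\lfloor Ns\rfloor$. We obtain an array whose $\bG$-diagram $\mathcal H=\{H_i\}$ satisfies $\mathbf k(\mathcal H,\cY^N)=o(n)$.

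Proposition~\ref{p:coordinates} describes this array conditioned on $Z=z$, and it remains to remove the conditioning. The initial space $H_0$ of $\mathcal H$ is uniform, and $\log|H_0|=O(n)$. For uniform $e\in E$, the point $H_0(e)$ is uniform on a subset of density $\delta$, and $\delta=2^{-o(n)}$ because $H_0\perp Z$. The mixture of $\lceil n/\delta\rceil$ random translates of this law has expected $\chi^2$-divergence at most $1/n$ from the uniform law. So there is a random $g\in G$, independent of $e$, such that $\h(g)=0$ and $H_0(ge)$ is infinitesimally close to uniform in total variation.

Couple $H_0(ge)$ optimally with a uniform point of $H_0$, and couple $\xi$ with $\Theta^n$ as in Proposition~\ref{p:coordinates}. By Fano's inequality and that proposition,
\[
 H_i\equiv H_i(ge)\equiv H_i(e)\equiv\xi_{X_i}\equiv X_i^n\qquad\text{for all }i\in\bG .
\]
Hence $\mathbf k(\cY^N,\cX^n)=o(n)$. Since $\kappa\le\mathbf k$ and $\kappa$ is homogeneous, $\kappa(\cY,s\cdot\cX)/s$ is infinitesimal. This is a contradiction.
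\end{proof}

\section{Applications to the entropic cone}\label{s:applications}

\subsection{Information optimization problems}
Let $\Ext_k(\cX)$ be the closure of the set of vectors
\[
 \tfrac1m\operatorname{ent}\big((X_i^m)_{i\in\bG},U_1,\dots,U_k\big),
\]
where $m\ge1$ and the $U_j$ are arbitrary finite random variables jointly distributed with $X^m$. This is the stabilized relative entropic set with $k$ auxiliary variables, compare \cite{MP17}. Stabilized information optimization problems are optimizations over such sets.

\begin{corollary}\label{c:section}
For every finite diagram $\cX$ and every $k$, the set $\Ext_k(\cX)$ is obtained from the affine section
\[
 \big\{\mathbf g\in\cone_{\cP\sqcup[k]}:\ \mathbf g|_{\cP}=\mathbf h\big\}
\]
by retaining the variables indexed by the $X_i$ and by $[k]$.
\end{corollary}

\begin{proof}
Given auxiliary variables for $X^m$, adjoin $12m$ independent bits and the $m$-th powers of all partitions in $\cP$. After normalizing and passing to limits, this gives one inclusion.

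Conversely, approximate $\mathbf g$ by $\frac1s\operatorname{ent}(Y,U)$. If the approximation is good enough, Theorem~\ref{t:main} couples $\cY^N$ with $\cX^{\lfloor Ns\rfloor}$ at cost at most $2\eta Ns$ for large $N$. Attach $U^N$ through its conditional law given $\cY^N$. Replacing the spaces of $\cY^N$ by those of $\cX^{\lfloor Ns\rfloor}$ changes each joint entropy by at most this cost. Since $\eta$ is arbitrary, the other inclusion follows.
\end{proof}

\begin{corollary}\label{c:complete}
For finite $\bG$-diagrams $\cX$ and $\cX'$ the following are equivalent.
\begin{enumerate}
\item $\kappa(\cX,\cX')=0$.
\item $\Ext_k(\cX)=\Ext_k(\cX')$ for all $k$.
\item $\Ext_{|\cP|}(\cX')$ contains the entropy profile of $\big((X_i)_{i\in\bG},(F)_{F\in\cP}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
That (1) implies (2) is due to Matveev and Portegies \cite{MP17}: one transports auxiliary variables along a coupling, as above. Clearly (2) implies (3). Assuming (3), for every $\epsilon>0$ there are $m$ and a tuple $Y$, with profile within $\epsilon m$ of $m\,\mathbf h$, such that $\mathbf k(\cY,\cX'^m)=O(\epsilon m)$. By Theorem~\ref{t:main}, $\kappa(\cX',\cX)\le\eta+O(\epsilon)$ with $\eta$ arbitrarily small.
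\end{proof}

\subsection{Groups}
Subgroups $G_1,\dots,G_N$ of a finite group $G$ have the entropy profile $J\mapsto\log[G:\bigcap_{j\in J}G_j]$. These profiles generate $\cone_N$ as a closed convex cone \cite{CY}.

\begin{corollary}\label{c:groups}
Suppose that a class of finite groups is closed under subgroups and quotients, and that its profiles generate $\cone_N$ for every $N$. Then it contains every finite group.
\end{corollary}

\begin{proof}
Otherwise, for some $d\ge4$, no group of the class has the alternating group $A_{d+1}$ as a section. Neither does a direct product of such groups. Let $X$ be uniform on $d+1$ points. For each $L$, use such a product to approximate, after normalization, the profile of all partitions of the windows. By transfer we obtain an array whose group $G$ has no section $A_{d+1}$.

The stabilizer $G_z$ preserves types, so it acts on $\cB$ by measure-preserving automorphisms. By Proposition~\ref{p:coordinates} and \eqref{e:series}, each $g\in G_z$ is represented by an internal map $f_g\colon2^{[n]}\to2^{[n]}$. For almost all $i$, the Boolean function $A\mapsto[i\in f_g(A)]$ respects the sums and products of almost all pairs. By \cite{BLR} it agrees almost everywhere with a parity. A parity of two or more coordinates fails to respect at least a quarter of all products. The empty parity occurs for almost no $i$, since $f_g$ preserves measure.

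So $f_g$ agrees, up to $o(n)$ points, with taking preimages under a map of $[n]$. This holds for almost all $A$, and by additivity for all $A$. As $f_g$ preserves measure, it is induced by a permutation $\pi_g$, unique up to $o(n)$ points. Thus $\pi_{gh}$ and $\pi_g\pi_h$ differ in $o(n)$ points.

By the theorem of Becker and Chapman \cite[Theorem 1.2]{BC}, a map from a finite group to $S_n$ with uniform Hamming defect $\delta$ is uniformly within $O(\delta)$ of a homomorphism to $S_{n'}$, where $n\le n'\le(1+O(\delta))n$. By Mar\'oti's theorem \cite{Mar02}, a subgroup of $S_{n'}$ with no alternating composition factor of degree greater than $d$ has order at most $d!^{(n'-1)/(d-1)}\le d^{n'}$.

Since $G_z$ is transitive on $E$, every word $\xi_X(e)$ is therefore within $o(n)$ letters of one of $d^{n+o(n)}$ words. This contradicts $\h(\xi_X)=\log(d+1)$.
\end{proof}

\end{document}
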